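# Convergence criteria for the adaptive exchange sampler with unbounded likelihood ratios

Claude

*Autonomous unpublished manuscript*

The adaptive exchange sampler is used for Bayesian analysis of random graph models and other models with intractable normalizing constants. Its convergence theorem requires a compact sample space and a likelihood bounded away from zero and infinity. We remove both requirements. We assume a positive likelihood, a geometrically ergodic auxiliary chain whose weights vary slowly in a compact set, and an irreducible aperiodic exact exchange chain.

With a frozen pool of $l$ auxiliary samples, the sampler is asymptotically correct if and only if an explicit excess mass $\delta_l$ tends to zero in probability. With a growing pool, its error is uniformly small after a sufficiently long pilot run and burn-in, provided that a tail of $\sum_t\delta_t/t$ converges almost surely and a Kullback–Leibler divergence has finite posterior mean. On finite sample spaces these two conditions are automatic, and the sampler converges for every pilot length. We also give a countable model that satisfies them but in which, for every fixed pilot length, the sampler escapes to infinity with positive probability.

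AMS 2000 subject classifications: Primary 65C05; secondary 60J22, 05C80.

Keywords and phrases: Adaptive Markov chain Monte Carlo, Exchange algorithm, Exponential random graph model, Relative entropy.

## 1. INTRODUCTION

Many models for networks and spatial data have a likelihood of the form

$$f(y|\theta)=\frac{\psi(y|\theta)}{\kappa(\theta)},\qquad \kappa(\theta)=\int_{\mathcal X}\psi(x|\theta)\,\lambda(dx),\tag{1}$$

where $\psi$ can be evaluated and $\kappa$ cannot. In an exponential random graph model (ERGM), $\mathcal X$ is the set of graphs on given nodes and $\psi(x|\theta)=\exp\{\theta\cdot S(x)\}$ for a vector $S$ of network statistics. The Metropolis–Hastings ratio for the posterior $\Pi(d\theta)=\pi(\theta|y)d\theta$ involves $\kappa$ and is therefore unavailable.

Several remedies are reviewed in [15]. Møller et al. [13] and Murray et al. [14] cancel $\kappa$ with a perfect draw from the model. The second method is the exchange algorithm, whose convergence is studied in [19]. Liang [9] substitutes a short Markov chain for the perfect draw, which introduces a bias. Atchadé et al. [2] estimate $\kappa$ during the run.

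The adaptive exchange (AEX) algorithm [8, 10] resamples the draw from a growing pool produced by an auxiliary chain. Liang, Jin, Song and Liu [10] proved its ergodicity under compactness conditions on both the sample and parameter spaces. Jin, Yuan and Liang [8, Theorem 3.1] dropped compactness of the parameter space. For the kernel $P_l$ that uses a fixed pool of size $l$, their theorem states that $P_l^k(\theta_0,\cdot)$ is within $\varepsilon$ of $\Pi$ when $l>L(\varepsilon,\theta_0)$ and $k>K(\varepsilon,\theta_0,l)$. It assumes that $\mathcal X$ is compact and that

$$0<\inf_{x,\theta}f(x|\theta)\le\sup_{x,\theta}f(x|\theta)<\infty .\tag{2}$$

General results on adaptive chains apply to unbounded spaces, but they require control of the mixing of the changing kernels, through containment [16], related mixing or drift conditions [4], or simultaneous contraction [7]. Habeck et al. [6] bound the change in a posterior caused by approximating $\kappa$. Their bounds concern the target distributions and not a chain whose target keeps changing.

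We keep the assumptions of [8] on the auxiliary chain and on the exact exchange chain, and we replace compactness of $\mathcal X$ and (2) by positivity of $f$. Theorem 3.1 gives a necessary and sufficient condition for the conclusion of [8], and makes $K$ independent of $l$. Theorem 3.2 proves the corresponding conclusion for the algorithm with a growing pool, under a summability condition and an entropy condition. It needs no bound on likelihood ratios and no convergence rate for the parameter chain. The conditions of both theorems follow from (2).

Section 2 fixes the setting, and Section 3 presents the algorithm and the theorems. Section 4 verifies their conditions for several classes of models. Section 5 gives two counterexamples, and Section 6 discusses limitations. The longer proofs are in Appendix B.

## 2. MODELS AND LIKELIHOOD RATIOS

Let $\mathcal X$ and $\Theta$ be standard Borel spaces with $\sigma$-finite measures $\lambda$ and $d\theta$. The function $\psi$ is measurable and positive, and $\kappa$ is finite. The prior density $\pi(\theta)$ is positive and may be improper. The posterior $\Pi$ is proper and is not a point mass. We write $\nu(g)=\int g\,d\nu$, and $\|\nu\|$ for the total mass of $|\nu|$.

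**Bounded likelihoods.** For an ERGM, (2) bounds $\theta\cdot\{S(x)-S(x')\}$ for all $x,x'$. If the statistics are affinely independent, $\Theta$ must then be bounded, so even a Gaussian prior is excluded. For unbounded data, such as networks with counts on their edges, the ratio $f(x|\theta)/f(x|\theta')$ is typically unbounded in $x$ already for fixed $\theta,\theta'$.

**Relative entropy.** The algorithm uses fixed points $\theta^{(1)},\dots,\theta^{(m)}$. Put $f_i=f(\cdot|\theta^{(i)})$ and, for a probability density $h$,

$$D(h)=\sum_{i=1}^m\int h\log(h/f_i)\,d\lambda,\qquad D(\theta)=D(f(\cdot|\theta)).$$

We use $D$ in place of a bound on the ratios. Its role in ordinary importance sampling is explained in [3].

## 3. ADAPTIVE EXCHANGE ALGORITHM

### 3.1 The exchange algorithm

From $\theta$, the exchange algorithm proposes $\theta'$ with density $q(\theta'|\theta)$, draws $x\sim f(\cdot|\theta')$, and accepts with probability

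$$\alpha(\theta,x,\theta')=1\wedge\frac{\pi(\theta'|y)\,q(\theta|\theta')\,f(x|\theta)}{\pi(\theta|y)\,q(\theta'|\theta)\,f(x|\theta')}.\tag{3}$$

All values of $\kappa$ cancel in (3). Let $P$ be the resulting kernel and $p(\theta,\theta')$ the density of its accepted moves.

### 3.2 The adaptive exchange algorithm

**Part 1: Auxiliary chain.** This is the stochastic approximation Monte Carlo chain of [11]. It has state $\xi_t=(z_t,J_t)\in\mathcal X\times\{1,\dots,m\}$, weights $w_t\in(0,\infty)^m$ and history $\mathcal F_t$. Define

$$c(w)=\frac{m}{\sum_i\kappa(\theta^{(i)})/w^{(i)}},\qquad \Gamma_w(dz,i)=\frac{c(w)\,\psi(z|\theta^{(i)})}{m\,w^{(i)}}\,\lambda(dz).$$

Iteration $t$ has two steps.

1. Draw $\xi_t\sim Q_{w_{t-1}}(\xi_{t-1},\cdot)$. With a fixed probability, $Q_w$ makes a Metropolis–Hastings move of the index, with target $\Gamma_w$ and a fixed proposal. Otherwise it updates $z$ by a kernel that preserves $f_J$ and does not depend on $w$.
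2. Change each log-weight by at most $a_t$. The usual rule adds $a_t$ times the difference between the indicator of $J_t=i$ and the desired frequency of $i$.

For a function $h$ on $\mathcal X$, put

$$W_t(h)=\frac{w_t^{(J_t)}h(z_t)}{\psi(z_t|\theta^{(J_t)})},\qquad W_t(\theta)=W_t(f(\cdot|\theta)),\qquad U_t(\theta)=\sum_{j=1}^tW_j(\theta).$$

**Part 2: Target chain.** At iteration $t$, make an exchange move in which $x=z_j$ with probability $W_j(\theta')/U_t(\theta')$, $j\le t$. These probabilities do not involve $\kappa$.

Let $P_t$ be the kernel of this move given the pool, and $p_t$ its density of accepted moves. After a *pilot run* of $l\ge1$ auxiliary iterations, the target chain starts from a point $\theta_0$. Given the auxiliary chain, its law at iteration $n$ is $P_{l,n}(\theta_0,\cdot)$, where $P_{l,n}=P_{l+1}\cdots P_n$. If the pool is frozen after the pilot run, its law after $k$ steps is $P_l^k(\theta_0,\cdot)$.

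We use the following conditions, which are implied by those of [8].

- (A$_1$) The gains $a_t$ are nonincreasing, $\sum_ta_t^2<\infty$, and $w_t$ stays in a compact set $\mathcal W\subset(0,\infty)^m$.
- (A$_2$) The auxiliary kernels are geometrically ergodic uniformly over $\mathcal W$, in the sense of Appendix A.
- (A$_3$) $P$ is $\Pi$-irreducible and aperiodic.

Under (A$_3$), $\|P^k(\theta,\cdot)-\Pi\|\to0$ for $\Pi$-almost every $\theta$ [18, Theorem 1]. This extends to every $\theta$, because $\int p(\theta,\theta')d\theta'>0$ and the law after an accepted move is absolutely continuous.

### 3.3 Convergence of the adaptive exchange algorithm

Put $c_t=c(w_t)$, $N_t=\sum_{j\le t}c_j$ and $\mu_t(h)=N_t^{-1}\sum_{j\le t}W_j(h)$. Then $\mu_t(\psi(\cdot|\theta))$ is an importance sampling estimate of $\kappa(\theta)$, of the kind used in [5]. Define

$$r_t(\theta)=\frac{N_t}{U_t(\theta)}=\frac{\kappa(\theta)}{\mu_t(\psi(\cdot|\theta))},\qquad \Pi_t=r_t\Pi,\qquad \delta_t=\int(r_t-1)_+\,d\Pi .\tag{4}$$

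The measure $\Pi_t$ is not normalized and may be infinite. We call $\delta_t\in[0,\infty]$ its *excess mass*.

The first lemma is a law of large numbers for the pool that does not use (2).

**Lemma 3.1.** *Assume (A$_1$) and (A$_2$). If $h\ge0$ and $\lambda(h)<\infty$, then $\mu_t(h)\to\lambda(h)$ in probability and $\liminf_t\mu_t(h)\ge\lambda(h)$ almost surely. There is a constant $C$ such that every probability density $h$ satisfies*

$$\sum_t t^{-1}E\{1-\mu_t(h)\}_+\le C\{1+D(h)\}.\tag{5}$$

*Moreover, for every $\theta$ and $K$, as $t\to\infty$, we have $r_t(\theta)\to1$ in probability, $E\int|p_t-p|(\theta,\theta')\,d\theta'\to0$, and*

$$E\|P_t^K(\theta,\cdot)-P^K(\theta,\cdot)\|+E\|P_{t,t+K}(\theta,\cdot)-P^K(\theta,\cdot)\|\to0 .\tag{6}$$

The second lemma holds for every realization of the pool. It bounds the total change of the kernels, although a single new sample may alter them substantially.

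**Lemma 3.2.** *The kernel $P_t$ is reversible with respect to $\Pi_t$. Furthermore,*

$$\sum_{t>s}v_t\le\frac{4(1+\delta_s)}{N_s},\qquad\text{where}\quad v_t=\iint|p_t-p_{t-1}|(\theta,\theta')\,d\theta'\,\frac{\Pi(d\theta)}{U_{t-1}(\theta)}.\tag{7}$$

**Theorem 3.1 (Frozen pool).** *Assume (A$_1$)–(A$_3$) and fix $\theta_0$. The following statements are equivalent.*

*(i) $\delta_l\to0$ in probability.*

*(ii) For every $\varepsilon>0$ there are $K$ and $L$ such that $E\sup_{k\ge K}\|P_l^k(\theta_0,\cdot)-\Pi\|\le\varepsilon$ for all $l\ge L$.*

*(iii) $\limsup_k\|P_l^k(\theta_0,\cdot)-\Pi\|\to0$ in probability as $l\to\infty$.*

*In (ii), $K$ can be any integer with $\|P^K(\theta_0,\cdot)-\Pi\|<\varepsilon$.*

Statement (iii) is the conclusion of [8, Theorem 3.1], read conditionally on the random pool. The last sentence shows that the burn-in of the exact exchange algorithm suffices.

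For the growing pool we use two further conditions.

- (C$_1$) $\int D(\theta)\,\Pi(d\theta)<\infty$.
- (C$_2$) Almost surely, $\sum_{t\ge T}\delta_t/t<\infty$ for some finite $T$.

Decay as slow as $\delta_t=O((\log t)^{-2})$ is enough for (C$_2$). Neither condition involves the proposal $q$.

**Theorem 3.2 (Growing pool).** *Assume (A$_1$)–(A$_3$).*

*(a) If (C$_1$) and (C$_2$) hold, then for every $\theta_0$ and $\varepsilon>0$ there are $K$ and $L$ such that*

$$\sup_{l\ge L}\ \sup_{k\ge K}\ E\|P_{l,l+k}(\theta_0,\cdot)-\Pi\|\le\varepsilon .\tag{8}$$

*(b) If $\mathcal X$ is finite, then (C$_1$) and (C$_2$) hold, and $E\|P_{l,n}(\theta_0,\cdot)-\Pi\|\to0$ as $n\to\infty$, for every $l\ge1$ and every $\theta_0$.*

By convexity, the same bounds hold for the unconditional law of the target chain. Part (b) applies to ERGMs on an unrestricted parameter space.

The difficulty is that the changes $\|\Pi_t-\Pi_{t-1}\|$ need not be summable, while $P$ may mix arbitrarily slowly. In the proof we discard, at each step, the part of the law that exceeds $M\Pi_t$. Each unit of discarded mass removes $\log M$ units of relative entropy. Cancellation in the auxiliary chain keeps the total supply of entropy bounded, so little mass is discarded when $M$ is large.

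Part (a) also controls path averages of a bounded function $g$. By (8) and Lemma 3.1, any segment of fixed length after the burn-in is close in total variation to a segment of the stationary exchange chain. Cutting the path into long segments gives $E|k^{-1}\sum_{j=1}^kg(\theta_{l+j})-\Pi(g)|\to0$ as $k,l\to\infty$.

## 4. VERIFICATION OF THE CONDITIONS

Throughout this section, (A$_1$) and (A$_2$) are in force.

**Proposition 4.1.** *Let $G$ be a nonrandom function such that, almost surely, $r_t\le G$ on $\Theta$ for all large $t$. If $\Pi(G)<\infty$, then $\delta_t\to0$ in probability. If $\Pi(G(1+D))<\infty$, then (C$_1$) and (C$_2$) hold.*

*Proof.* Lemma 3.1 implies $G\ge1$. For large $t$,
$$\delta_t\le\int G(\theta)\{1-\mu_t(f(\cdot|\theta))\}_+\,\Pi(d\theta).$$
Apply dominated convergence to the right side for the first claim, and (5) for the second. □

**Bounded likelihoods.** Under (2), $\lambda$ is finite, $D$ is bounded, and $r_t\le1/\{\mu_t(\mathcal X)\inf f\}$. A constant $G$ works, so Theorems 3.1 and 3.2(a) apply under the hypotheses of [8].

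**Discrete data.** Suppose $\lambda(\{y\})>0$. Since $\mu_t(f(\cdot|\theta))\ge\mu_t(\{y\})f(y|\theta)$, we may take $G=2/\{\lambda(\{y\})f(y|\theta)\}$. Then $G\Pi$ is a multiple of the prior. Hence the statements of Theorem 3.1 hold for every proper prior, and (C$_1$)–(C$_2$) hold if in addition $D$ has finite prior mean.

**Exponential families.** Let $\psi(x|\theta)=e^{\theta\cdot S(x)}$ with $\Theta\subset\mathbb R^d$. Suppose that $S(y)$ is interior to the convex hull of the support of $S$. This geometric condition is familiar from Monte Carlo maximum likelihood [5].

Choose finitely many support points $s_i$ whose hull contains a ball of radius $2\gamma$ about $S(y)$. Choose sets $A_i\subset\{|S-s_i|\le\gamma\}$ with $0<\lambda(A_i)<\infty$. For each $\theta$, some $i$ satisfies $\theta\cdot(s_i-S(y))\ge2\gamma|\theta|$. Therefore
$$\mu_t(\psi(\cdot|\theta))\ge e^{\theta\cdot S(y)+\gamma|\theta|}\min_i\mu_t(A_i).$$
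By Lemma 3.1 we may take $G\Pi$ proportional to $e^{-\gamma|\theta|}\pi(\theta)d\theta$.

Thus $\delta_t\to0$ in probability for every proper prior and for the flat prior. Conditions (C$_1$)–(C$_2$) hold if also $\int e^{-\gamma|\theta|}D(\theta)\pi(\theta)d\theta<\infty$. This is automatic for those priors when $D$ grows polynomially. In particular it holds when $S$ is bounded, since then $D(\theta)\le C(1+|\theta|)$.

## 5. EXAMPLES

In both examples $m=1$, $\theta^{(1)}=0$, there are no index moves, and the $z_t$ are independent draws from $f_1$. The weight is constant, so (A$_1$) and (A$_2$) hold.

### 5.1 An observation on the boundary

Let $\mathcal X=[0,1]$ with Lebesgue measure, $\Theta=\mathbb R$, $\psi(x|\theta)=e^{\theta x}$, $y=1$ and $\pi(\theta)\propto(1+\theta^2)^{-2}$. Since $f(1|\theta)\le1+|\theta|$, the posterior is proper. A Gaussian random walk proposal gives (A$_3$).

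For $\theta>0$, the density of $\Pi_l$ is at least a positive multiple of $\pi(\theta)\exp\{\theta(1-\max_{j\le l}z_j)\}$. Hence $\delta_l=\infty$ almost surely for every $l$, and the statements of Theorem 3.1 fail. So (2) cannot simply be deleted from the theorem of [8], even when $\mathcal X$ is compact.

### 5.2 Escape on a countable space

Time-inhomogeneous chains can behave very differently from their individual kernels [17]. The next result shows that this happens for AEX, so the conclusion of Theorem 3.2(b) is false under the hypotheses of part (a).

**Proposition 5.1.** *There is a model with $\mathcal X=\Theta=\{0,1,2,\dots\}$ that satisfies (A$_1$)–(A$_3$), (C$_1$) and (C$_2$), in which $\theta_t\to\infty$ with positive probability for every pilot length and every starting point.*

*Proof.* Let $\lambda$ be the probability with $\lambda_x\propto e^{-x^2}$. Put $t_k=\lceil e^{k^2-k}\rceil$ and $B_k=2^kt_{k+2}^2$. Define $\psi(k|k)=B_k$ for $k\ge1$, and $\psi=1$ otherwise. Take $y=0$ and $\pi(\theta)\propto2^{-\theta}$. Propose $\theta\pm1$ with equal probabilities, replacing $-1$ by $0$. Then (A$_3$) holds. Also $D(\theta)\le\log(1/\lambda_\theta)\le\theta^2+1$, so Section 4 gives (C$_1$) and (C$_2$).

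Let $T_k$ be the first $t$ with $z_t=k$. The bounds
$$\Pr(T_k\le t_k)\le t_k\lambda_k,\qquad \Pr(T_k>t_{k+1}-k)\le e^{-\lambda_k(t_{k+1}-k)}$$
are summable. So almost surely $t_k<T_k\le t_{k+1}-k$ for all large $k$. Condition on such an auxiliary path.

If $j\ge1$ is in the pool at time $t$, a move into $j$ from a neighbour has probability at most $(t+2)/B_j$. Indeed, a sample $x\ne j$ is selected with probability at most $t/B_j$, and $x=j$ gives $\alpha\le2/B_j$. If $j+1$ is not in the pool, the move from $j$ to $j+1$ has probability at least $1/4$.

Suppose that $k$ is large and $\theta_{t_k}\ge k$. During $(t_k,t_{k+1}]$ the pool contains $k-1$ and does not contain $k+1$. It contains $k$ during the last $k$ steps. Consequently:

- the chain enters $k-1$ during this period with probability at most $6\cdot2^{-k}$;
- it enters $k$ during the last $k$ steps with probability at most $3\cdot2^{-k}$;
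- it stays at $k$ throughout those steps with probability at most $(3/4)^k$.

Outside these events the chain stays above $k-1$ and $\theta_{t_{k+1}}\ge k+1$. The three bounds are summable in $k$. Finally, $\theta_{t_k}\ge k$ has positive probability for all large $k$, because every upward move has positive probability. □

## 6. DISCUSSION

Under (A$_1$)–(A$_3$), the excess mass decides whether AEX with a frozen pool is asymptotically correct. Under (C$_1$) and (C$_2$), a long pilot run also makes the algorithm with a growing pool accurate at all times after a fixed burn-in. Proposition 5.1 shows that running the target chain longer cannot in general replace that pilot run.

We have proved only that (C$_1$) and (C$_2$) are sufficient, and we do not know the weakest condition for (8). The theorems give no practical bound on $L$, which may be very large for a nearly degenerate ERGM. As in [8], the auxiliary weights are assumed to remain in a compact set.

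## APPENDIX A

(A$_2$) There are a finite function $V\ge1$ and a constant $\varrho\in(0,1)$ such that, for all $w\in\mathcal W$, $\xi$ and $j\ge0$,
$$\|Q_w^j(\xi,\cdot)-\Gamma_w\|\le V(\xi)\varrho^j,\qquad\text{and}\qquad\sup_tEV(\xi_t)<\infty .$$

The corresponding condition of [8] consists of uniform drift and minorization bounds for a fixed power of $Q_w$, together with Lipschitz dependence on $w$. It implies the first inequality by [1, Section 6]. From a fixed starting point it also implies the second, because (14) below shows that the drift inequality persists under adaptation once the gain is small. For finite $\mathcal X$, it is enough that each $Q_w$ is irreducible and aperiodic.

## APPENDIX B

Constants $C$ are nonrandom and may change from line to line. They do not depend on $h$, $\theta$, the time indices, or the levels $M_0,M$ used below. Put
$$b_t=\lceil t^{1/20}\rceil,\qquad t'=t-b_t .$$
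By (A$_1$), $a_t\le Ct^{-1/2}$, $1/C\le c_t\le C$ and $|c_t-c_{t'}|\le Ct^{-1/4}$.

Fix a probability density $h$ and write $W_t=W_t(h)$. Let $\Gamma$ be the law of $(z,i)$ when $i$ is uniform and $z\sim f_i$. Put
$$H(z,i)=\frac{h(z)}{f_i(z)},\qquad H_w(z,i)=\frac{w^{(i)}h(z)}{\psi(z|\theta^{(i)})}.$$
Then $W_t=H_{w_t}(\xi_t)$, $\Gamma(H)=1$ and $\Gamma_w(H_w)=c(w)$. By compactness, there is a constant $C_0$ with $\Gamma_w\le C_0\Gamma$ and $H_w\le C_0H$ for $w\in\mathcal W$. The tails $\tau_t=\Gamma(H1\{C_0H>b_t\})$ tend to zero, and

$$\sum_t\tau_t/t\le C\,\Gamma(H(1+\log_+H))\le C\{1+D(h)\}.\tag{9}$$

We shall condition $b_t$ steps into the past, a standard device for adaptive chains [4, 16]. If $X_t$ is $\mathcal F_t$-measurable and $|X_t|\le x_t$ with $x_t$ nonrandom, then

$$E\sup_n\Big|\sum_{t\le n}\{X_t-E(X_t|\mathcal F_{t'})\}\Big|\le2\sum_{i\ge0}\Big(\sum_{t:\,b_t>i}x_t^2\Big)^{1/2}.\tag{10}$$

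To see this, write each summand as $\sum_{i<b_t}\{E(X_t|\mathcal F_{t-i})-E(X_t|\mathcal F_{t-i-1})\}$ and apply Doob's inequality for each $i$. For $x_t=C(b_t/t)1\{t\ge l\}$, the right side of (10) is at most

$$C\sum_{i\ge0}\max(l,i^{20})^{-9/20}\le Cl^{-2/5}.\tag{11}$$

**Lemma B.1.** *Assume (A$_1$) and (A$_2$). There are $\mathcal F_{t'}$-measurable variables $e_t\ge t^{-1/4}$, not depending on $h$, with $Ee_t\le Ct^{-1/4}$, such that for large $t$*

$$-C\tau_t-e_t\le E(W_t\wedge b_t|\mathcal F_{t'})-c_{t'}\le e_t,\tag{12}$$

$$E[(W_t\wedge t)1\{W_t>b_t\}]\le C\tau_t+Ct^{-2},\qquad \Pr(W_t>t)\le C\,\Gamma(C_0H>t)+Ct^{-2}.\tag{13}$$

*Proof.* Suppose the log-weights of $w$ and $\tilde w$ differ by at most $\eta/2$. The acceptance probabilities of an index move then differ by a factor at most $e^\eta$, and the rejection probabilities differ by at most $\eta$. Hence, as positive kernels,

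$$Q_{\tilde w}\le e^\eta Q_w+\eta I.\tag{14}$$

Between times $t'$ and $t$ this applies with $w=w_{t'}$ and $\eta=Cb_tt^{-1/2}$. Let $0\le F\le u$. Iterating (14), expanding the power and using (A$_2$), we obtain for large $t$

$$E\{F(\xi_t)|\mathcal F_{t'}\}\le(e^\eta Q_w+\eta I)^{b_t}F(\xi_{t'})\le(1+Cb_t^2t^{-1/2})\Gamma_w(F)+uV(\xi_{t'})\varrho_1^{b_t},\tag{15}$$

where $\varrho_1=(1+\varrho)/2$.

Apply (15) to $F=H_w\wedge b_t$ and to $b_t-F$. We have $|W_t\wedge b_t-F(\xi_t)|\le C\eta b_t$ and $0\le c_{t'}-\Gamma_w(F)\le C\tau_t$. This gives (12), with $e_t=Ct^{-1/4}+b_tV(\xi_{t'})\varrho_1^{b_t}$.

For (13), use $W_t\le C_0H(\xi_t)$ and apply (15) to $(C_0H\wedge t)1\{C_0H>b_t\}$ and to $1\{C_0H>t\}$. □

*Proof of Lemma 3.1.* It suffices to consider $\lambda(h)=1$, by scaling or, if $\lambda(h)=0$, by adding $f_1$ to $h$.

By (10) and (11), the series $\sum_jj^{-1}\{W_j\wedge b_j-E(W_j\wedge b_j|\mathcal F_{j'})\}$ converges almost surely. So does $\sum_je_j/j$. Kronecker's lemma and (12) give
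$$N_t^{-1}\sum_{j\le t}(W_j\wedge b_j)\to1\quad\text{almost surely},$$
which proves the claim about the lower limit. By (13), $W_j>j$ only finitely often, and $t^{-1}\sum_{j\le t}(W_j\wedge j)1\{W_j>b_j\}\to0$ in mean. Hence $\mu_t(h)\to1$ in probability.

Next apply (10) with $x_j=b_t1\{j\le t\}$. Together with (12), this gives
$$E\{1-\mu_t(h)\}_+\le\frac Ct\,E\Big|\sum_{j\le t}(W_j\wedge b_j-c_j)\Big|\le Ct^{-1/4}+\frac Ct\sum_{j\le t}\tau_j .$$
Dividing by $t$, summing and using (9) proves (5).

Finally, $r_t(\theta)=1/\mu_t(f(\cdot|\theta))$ and
$$p_t(\theta,\theta')=q(\theta'|\theta)\,\frac{\mu_t(\alpha(\theta,\cdot,\theta')f(\cdot|\theta'))}{\mu_t(f(\cdot|\theta'))}\le q(\theta'|\theta).$$
The claims about $r_t$ and $p_t$ follow, the latter by dominated convergence. Now $\|P_t(\theta,\cdot)-P(\theta,\cdot)\|\le2\int|p_t-p|\,d\theta'$ and
$$P_{t,t+K}-P^K=\sum_{j=1}^KP^{j-1}(P_{t+j}-P)P_{t+j,t+K}.$$
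Each $P^{j-1}(\theta,\cdot)$ is nonrandom, so dominated convergence applies to each term. The same argument treats $P_t^K$, and (6) follows. □

*Proof of Lemma 3.2.* Let $\sigma_t=\Pi/U_t=\Pi_t/N_t$. These measures decrease with $t$. By (3), the density of $\sigma_t(d\theta)p_t(\theta,\theta')d\theta'$ is
$$\frac{\sum_{j\le t}\min\{\pi(\theta|y)q(\theta'|\theta)W_j(\theta'),\ \pi(\theta'|y)q(\theta|\theta')W_j(\theta)\}}{U_t(\theta)U_t(\theta')}.$$
It is symmetric, which proves reversibility.

For (7) we may assume $\delta_s<\infty$. Put $\Delta_t=\sigma_{t-1}(\Theta)-\sigma_t(\Theta)$ and $\Phi_t=\iint p_t\,d\theta'd\sigma_t\in[0,\sigma_t(\Theta)]$. The resampling rule gives
$$p_t(\theta,\theta')\ge p_{t-1}(\theta,\theta')\,U_{t-1}(\theta')/U_t(\theta').$$
By symmetry,
$$\iint(p_{t-1}-p_t)_+\,d\theta'd\sigma_{t-1}\le\sigma_{t-1}(1-U_{t-1}/U_t)=\Delta_t .$$
Also $\iint p_t\,d\theta'd\sigma_{t-1}\le\Phi_t+\Delta_t$. Since $|a|=2(-a)_++a$, we get $v_t\le3\Delta_t+\Phi_t-\Phi_{t-1}$. The sum over $t>s$ is at most $4\sigma_s(\Theta)\le4(1+\delta_s)/N_s$. □

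*Proof of Theorem 3.1.* Assume (i). By Lemma 3.1, $\|\Pi_l-\Pi\|=\delta_l+\Pi((1-r_l)_+)\to0$ in probability. Invariance of $\Pi_l$ gives $\|\Pi P_l^j-\Pi\|\le2\|\Pi_l-\Pi\|$ for every $j$. Therefore
$$\sup_{k\ge K}\|P_l^k(\theta_0,\cdot)-\Pi\|\le\|P_l^K(\theta_0,\cdot)-\Pi\|+2(\|\Pi_l-\Pi\|\wedge1).$$
Now (6) gives (ii), with the stated choice of $K$. Clearly (ii) implies (iii).

Assume (iii), and fix the pool. The densities $p_l$ and $p$ vanish on the same set. If $g\in L^2(\Pi_l)$ and $P_lg=g$, reversibility gives $\iint\{g(\theta)-g(\theta')\}^2p_l\,d\theta'd\Pi_l=0$. By (A$_3$), $g$ is then almost everywhere constant.

Let $\Pi_l(A)<\infty$. By the mean ergodic theorem, the Cesàro averages of $P_l^k1_A$ converge in $L^2(\Pi_l)$ to $\Pi_l(A)/\Pi_l(\Theta)$, read as zero if $\Pi_l$ is infinite. The singular part of $P_l^j(\theta_0,\cdot)$ has mass at most $\{1-\int p_l(\theta_0,\theta')d\theta'\}^j$, which tends to zero. Hence the Cesàro averages of $P_l^k(\theta_0,A)$ have the same limit.

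It follows that $\limsup_k\|P_l^k(\theta_0,\cdot)-\Pi\|$ equals $2$ if $\Pi_l$ is infinite, and is at least $\Pi(|r_l/\Pi_l(\Theta)-1|)$ otherwise. So (iii) implies that $\Pi_l$ is finite with probability tending to one, and that $\Pi(|r_l/\Pi_l(\Theta)-1|)\to0$ in probability. Lemma 3.1 gives $E\,\Pi(|r_l-1|\wedge1)\to0$. Together these force $\Pi_l(\Theta)\to1$ in probability, and (i) follows. □

The next lemma is the main step for Theorem 3.2. Following relative entropy with respect to a moving target is a method from simulated annealing [12]. Here it is combined with truncation, and no functional inequality is used.

**Lemma B.2.** *Assume (A$_1$), (A$_2$), (C$_1$) and (C$_2$). Let $l$ be large, let $1\le M_0<M$ be constants, and let $\zeta_l\le M_0\Pi_l$ be an $\mathcal F_l$-measurable measure of mass at most one. For $t>l$ define*
$$\zeta_t=(\zeta_{t-1}\wedge M\Pi_t)P_t,\qquad k_t=\zeta_{t-1}(\Theta)-\zeta_t(\Theta).$$
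*Then $\zeta_t\le M\Pi_t$, $\zeta_t\le\zeta_lP_{l,t}$, and*

$$\log M\sum_{t>l}k_t\le\log M_0+1+M\eta_l+R.\tag{16}$$

*Here $R\ge0$ and $ER\le Cl^{-1/4}$. The variables $\eta_l\in[0,\infty]$ do not depend on $M_0$, $M$ or $\zeta_l$, and $\eta_l\to0$ almost surely. If $\mathcal X$ is finite, then (C$_1$) and (C$_2$) are automatic, and (16) holds with $\eta_l$ in place of $M\eta_l$ for a suitable such sequence.*

*Proof.* The two bounds on $\zeta_t$ follow from the definition and Lemma 3.2.

We first check that $\delta_t\to0$ almost surely. Since $U_t$ increases, $r_t\le(N_t/N_s)r_s$ for $s\le t$. Thus $\delta_t\le(1+Cu)\delta_s+Cu$ whenever $(1-u)t\le s\le t$ and $0<u<1/2$. By (C$_2$), the minimum of $\delta_s$ over this range tends to zero. Now let $u\downarrow0$.

We include $\sup_{t\ge l}\delta_t$ in $\eta_l$. In pathwise estimates we may therefore assume that all $\Pi_t$, $t\ge l$, are finite.

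*Step 1: The change of target.* Put $\ell_t=\log(r_{t-1}/r_t)=\log(U_t/U_{t-1})-\log(N_t/N_{t-1})$. With $W_t=W_t(\theta)$, define
$$Y_t=\frac{(W_t\wedge b_t)(r_{t'}\wedge3)-c_{t'}}{N_{t'}}+Ct^{-5/4},\qquad
Z_t=\begin{cases}3(W_t-b_t)_+/N_{t'},&r_{t-1}\le3,\\ \log(U_t/U_{t-1}),&r_{t-1}>3.\end{cases}$$
We have $\log(N_t/N_{t-1})\ge c_{t'}/N_{t'}-Ct^{-5/4}$. On $\{r_{t-1}\le3\}$ we also have
$$\log(U_t/U_{t-1})\le W_t/U_{t-1}\le W_t(r_{t'}\wedge3)/N_{t'}.$$
Hence $\ell_t\le Y_t+Z_t$ everywhere. Moreover $Z_t\ge0$ and $|Y_t|\le Cb_t/t\le\log2$.

*Step 2: The entropy inequality.* Let $g_t=d\zeta_t/d\Pi_t$ and $\mathcal E_t=\Pi_t(g_t\log g_t)$. Write $g=g_{t-1}\in[0,M]$. The measure $\zeta_{t-1}\wedge M\Pi_t$ has density $ge^{\ell_t}\wedge M$ with respect to $\Pi_t$, and mass is removed only where this density equals $M$. By Jensen's inequality, applying $P_t$ does not increase the entropy. Therefore
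$$\mathcal E_t+k_t\log M\le\Pi_{t-1}\big(g\log(ge^{\ell_t}\wedge M)\big)=\mathcal E_{t-1}+\Pi_{t-1}\big(g\min\{\ell_t,\log(M/g)\}\big).$$
Step 1 and the inequality $g\log(2M/g)\le M$ give
$$g\min\{\ell_t,\log(M/g)\}\le gY_t+g\min\{Z_t,\log(2M/g)\}\le gY_t+M(Z_t\wedge1).$$
Since $\mathcal E_l\le\log M_0$ and $\mathcal E_n\ge-\Pi_n(\Theta)\ge-1-\delta_n$, summation yields

$$\log M\sum_{t=l+1}^nk_t\le\log M_0+1+\delta_n+M\sum_{t=l+1}^n\Pi_{t-1}(Z_t\wedge1)+\sum_{t=l+1}^n\zeta_{t-1}(Y_t).\tag{17}$$

*Step 3: The terms $Z_t$.* The set $\{r_{t-1}\le3\}$ contributes to $\Pi_{t-1}(Z_t\wedge1)$ at most
$$Ct^{-1}\,\Pi\big((W_t\wedge t)1\{W_t>b_t\}\big).$$
By (13), (9) and (C$_1$), these variables have summable expectations. Their tail sums tend to zero almost surely.

For the other set, put $\tilde r_t=r_{t-1}U_{t-1}/U_t=r_tN_{t-1}/N_t\le r_{t-1}$. Since $1\wedge\log u\le2(1-1/u)$ for $u\ge1$,
$$r_{t-1}(Z_t\wedge1)1\{r_{t-1}>3\}\le2(r_{t-1}-\tilde r_t)1\{r_{t-1}>3\}\le6\{(r_{t-1}-2)_+-(\tilde r_t-2)_+\}.$$
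Also $(\tilde r_t-2)_+\ge(r_t-2)_+-Ct^{-1}(r_t-1)_+$. The sum over $t>l$ telescopes, and its $\Pi$-integral is at most $6\delta_l+C\sum_{t>l}\delta_t/t$. This tends to zero by (C$_2$). Both contributions are included in $\eta_l$.

*Step 4: Removing recent samples from $\zeta_{t-1}$.* In the last sum of (17), the indices with $t'<l$ contribute at most $Cb_l^2/l$. For the other indices let
$$\tilde\zeta_t=\zeta_{t'}P_{t'}^{\,t-1-t'}.$$
This measure is $\mathcal F_{t'}$-measurable, has mass at most one, and is bounded by $M\Pi_{t'}$. For $t'<i\le j<t$ we have $\zeta_{j-1}\le CMt\,\Pi/U_{i-1}$. Telescoping first the measures and then the kernels gives

$$\|\zeta_{t-1}-\tilde\zeta_t\|\le\sum_{t'<j<t}\big\{k_j+\|\zeta_{j-1}(P_j-P_{t'})\|\big\}\le\sum_{t'<j<t}(k_j+CMtb_tv_j).\tag{18}$$

Each $j$ occurs for at most $Cb_j$ values of $t$, all at most $2j$. Use $\sum_jk_j\le1$, and apply (7) on the intervals $(2^il,2^{i+1}l]$. We obtain
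$$\sum_t|\zeta_{t-1}(Y_t)-\tilde\zeta_t(Y_t)|\le C\sum_{j>l}\Big(\frac{b_j^2}{j}k_j+Mb_j^3v_j\Big)\le Cl^{-9/10}+CMl^{-17/20}\Big(1+\sup_{s\ge l}\delta_s\Big).$$
The terms without $M$ are included in $R$, and the coefficient of $M$ is included in $\eta_l$.

*Step 5: Cancellation.* By (10) and (11),
$$E\sup_n\Big|\sum_{t\le n:\ t'\ge l}\big[\tilde\zeta_t(Y_t)-E\{\tilde\zeta_t(Y_t)|\mathcal F_{t'}\}\big]\Big|\le Cl^{-2/5}.$$
We include this supremum in $R$. By (12) and the inequality $r\{(r\wedge3)-1\}_+\le3(r-1)_+$,

$$E\{\tilde\zeta_t(Y_t)|\mathcal F_{t'}\}\le\frac Ct\Big[\tilde\zeta_t\big(\{(r_{t'}\wedge3)-1\}_+\big)+e_t\Big]\le\frac Ct(M\delta_{t'}+e_t).\tag{19}$$

The map $t\mapsto t'$ is at most two-to-one for large $t$. So the sum of (19) is at most $CM\sum_{s\ge l}\delta_s/s+C\sum_{t>l}e_t/t$. The first term is included in $M\eta_l$. The second has mean at most $Cl^{-1/4}$ and is included in $R$. Letting $n\to\infty$ in (17) proves (16).

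*Step 6: Finite $\mathcal X$.* We may take $\lambda$ to be counting measure. Then $D(\theta)$ and $W_t(\theta)$ are bounded, and $1/r_t(\theta)\ge\min_x\mu_t(\{x\})$. Put $\delta_t^*=\sup_\theta(r_t(\theta)-1)_+$. Apply Lemma 3.1 to the indicators of points. Almost surely there is then a finite $T$ such that $r_t\le3$ and $W_t\le b_t$ on $\Theta$ for $t\ge T$, and $\sum_{t\ge T}\delta_t^*/t<\infty$. In particular, (C$_1$) and (C$_2$) hold.

For $t>l\ge T$ we have $Z_t=0$ and
$$\sup_\theta\|P_t(\theta,\cdot)-P_{t-1}(\theta,\cdot)\|\le2\sup_{\theta'}W_t(\theta')/U_t(\theta')\le C/t.$$
Since all the measures $\zeta_j$ and $\tilde\zeta_t$ have mass at most one, the last bound in (18) can be replaced by $\sum_{t'<j<t}k_j+Cb_t^2/t$, and $M\delta_{t'}$ in (19) by $\delta_{t'}^*$. No factor $M$ remains. Set $\eta_l=\infty$ for $l<T$. □

*Proof of Theorem 3.2.* We start with a bound for the last steps of a run. Suppose a random probability $\beta$ dominates a measure $\zeta\le M\Pi_n$. Replacing $\zeta$ by $\zeta\wedge M\Pi$ removes mass at most $1\wedge M\delta_n$. Hence
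$$\|\beta P_{n,n+K}-\Pi\|\le2\{1-\zeta(\Theta)\}+2(1\wedge M\delta_n)+M\int\|P_{n,n+K}(\theta,\cdot)-\Pi\|\,\Pi(d\theta).$$
Given $M$ and $\varepsilon$, condition (A$_3$) provides $K_2$ with $M\int\|P^{K_2}(\theta,\cdot)-\Pi\|\,d\Pi\le\varepsilon$. By (6) and $\delta_n\to0$,

$$E\|\beta P_{n,n+K_2}-\Pi\|\le2E\{1-\zeta(\Theta)\}+2\varepsilon\tag{20}$$

for all $n$ beyond a threshold that does not depend on $\beta$ or $\zeta$.

(a) Choose $M$ with $1/\log M\le\varepsilon$. Apply Lemma B.2 with $\zeta_l=\Pi\wedge\Pi_l$ and $M_0=1$. By Lemma 3.1, $E\zeta_l(\Theta)\to1$. Since $\sum_tk_t\le1$, inequality (16) gives $E\{1-\zeta_n(\Theta)\}\le2\varepsilon$ for all large $l$ and all $n\ge l$. Taking $\beta=\Pi P_{l,n}$ in (20), we find
$$E\|\Pi P_{l,n}-\Pi\|\le6\varepsilon\qquad\text{for all large $l$ and all }n\ge l+K_2 .$$
Choose $K_1$ with $\|P^{K_1}(\theta_0,\cdot)-\Pi\|\le\varepsilon$. By (6), for all large $l$ and all $k\ge K_1+K_2$,
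$$E\|P_{l,l+k}(\theta_0,\cdot)-\Pi\|\le E\|P_{l,l+K_1}(\theta_0,\cdot)-\Pi\|+E\|\Pi P_{l+K_1,l+k}-\Pi\|\le8\varepsilon .$$
As $\varepsilon$ is arbitrary, (8) follows.

(b) Fix $l$ and put $\beta_n=P_{l,n}(\theta_0,\cdot)$. The mass of the part of $\beta_n$ singular to $\Pi$ is at most $\prod_{t=l+1}^n\{1-\int p_t(\theta_0,\theta')d\theta'\}$. By Lemma 3.1 the factors converge in probability to a constant below one, so the expectation of this product tends to zero.

Choose $s\ge l$ so large that this expectation at $n=s$ is at most $\varepsilon$, and that the finite case of Lemma B.2, started at $s$, has $\Pr(\eta_s>1)\le\varepsilon$ and $ER\le1$. Next choose $M_0$ so that $\zeta_s=\beta_s\wedge M_0\Pi_s$ has expected mass at least $1-2\varepsilon$. Finally choose $M>M_0$ with $(\log M_0+3)/\log M\le\varepsilon$.

Lemma B.2 gives $E\sum_{t>s}k_t\le2\varepsilon$. Thus $E\{1-\zeta_n(\Theta)\}\le4\varepsilon$ for all $n\ge s$. By (20), $\limsup_nE\|\beta_n-\Pi\|\le10\varepsilon$, and $\varepsilon$ is arbitrary. □
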